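# When the Simulated Maximum Entropy Estimator Starts to Exist: A Hitting-Time Theorem for Many Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Lee (2012) estimate a maximum entropy density by reweighting random draws so that they satisfy $m$ moment conditions. We find how many draws are needed before this estimator exists. The conditions are the first $m$ power moments of a fixed density $e^{-V}$ on the line, with $V$ a polynomial, and $m\to\infty$. The reference density is uniform, or a rescaled positive Lipschitz function, on a sufficiently wide interval. With probability tending to one, the estimator starts to exist at exactly the draw that fills the last empty Chebyshev–Markov–Stieltjes cell. For uniform draws this gives an explicit Gumbel law. No i.i.d. sampling scheme succeeds with fewer than $(\frac12-o(1))m\log m$ draws, and the constant $\frac12$ is sharp. For normal moments, replacing the best uniform reference by any other can therefore save a factor of $4/\pi$ asymptotically, and no more.

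**Keywords** Entropy maximization, Many moment conditions, Positive quadrature, Hitting time

**JEL Classification** C13, C15

## 1. INTRODUCTION

Simulation offers a simple route to a maximum entropy (maxent) density. Kim and Lee (2012) draw $n$ points uniformly from $[-M,M]$ and give them the weights of largest entropy that satisfy $m$ moment conditions. They prove consistency for fixed $m$ and report good performance with as many as ten moments. The estimator is defined only if the draws can carry weights with the required moments. This limits the method whatever optimizer is used, and we locate the limit as $m$ grows.

The same question arises for positive quadrature on random nodes. Hayakawa, Lyons and Oberhauser (2023) show that the median number of draws needed lies between $1/(2\alpha)$ and $(3m+1)/\alpha$, where $\alpha$ is the Tukey depth of the moment vector. Mhaskar, Narcowich and Ward (2001) obtain positive rules on spheres when the mesh is below a small constant divided by the degree. Migliorati and Nobile (2022) obtain positive weights from at least quadratically many draws.

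The strongest general bound we know is due to Neumayer, Schäfer and Ullrich (2026). For any $D$-dimensional space of integrable functions, $134D\log(4D/\delta)$ draws from its Lewis density suffice with probability $1-\delta$. They observe that coupon collecting makes this order necessary for piecewise constant functions. These results determine the sample size up to a constant factor at best, and they do not identify what causes failure.

For the power moments of a fixed density $e^{-V}$, with $V$ a polynomial, we identify the cause. A classical necessary condition is that each of a family of intervals, called cells, contains a draw. It is far from sufficient for general point sets, since about $m/2$ points can meet every cell. We show that for random draws from a reference satisfying Assumption R below, it becomes sufficient at the very draw at which it first holds, with probability tending to one (Theorem 4). For example, take standard normal moments and uniform draws with $M\ge(1+\varepsilon)\sqrt{2m}$. The number $N_m$ of draws needed then satisfies

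$$\Pr\Big\{\frac{\pi N_m}{M\sqrt{2m}}-\log m-\tfrac12\log\log m\le t\Big\}\to\exp\big(-\sqrt{2/\pi}\,e^{-t}\big).$$

The form of Theorem 4 is modelled on hitting-time theorems for random graphs (Bollobás and Thomason, 1985). The Gumbel law for the largest gap of a nonuniform sample is also well known (see Barbe, 1992). The new step is Proposition 3, a sufficient condition for existence that is accurate enough to reduce the problem to a single gap.

Section 2 sets up the problem and computes the lengths of the cells. Section 3 proves the hitting-time theorem. Section 4 compares reference densities, and Section 5 concludes.

## 2. THE EMPIRICAL MAX-ENT PROBLEM

Fix a probability density $p^*=e^{-V}$ on $\mathbb R$, where $V$ is a polynomial with leading term $vx^{2\beta}$, $v>0$. Write $EF=\int Fp^*$, $\|F\|^2=EF^2$ and $d_j=Ex^j$. For every $m\ge2\beta$, $p^*$ is the maxent density for $d_1,\dots,d_m$. Given i.i.d. draws $X_1,X_2,\dots$, Kim and Lee minimize

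$$\frac1n\sum_{i=1}^n\exp\Big\{\sum_{j=1}^m\lambda_j(X_i^j-d_j)\Big\}\tag{1}$$

over $\lambda\in\mathbb R^m$. By the first order condition, any minimizer yields a distribution on the draws with moments $d_1,\dots,d_m$. The function (1) has a unique minimizer if and only if

$$\text{every polynomial }F\ne0\text{ with }\deg F\le m\text{ and }EF=0\text{ is negative at some draw.}\tag{2}$$

Indeed, under (2) the function is coercive and strictly convex, and otherwise it is nonincreasing in some direction. Property (2) persists when draws are added. Let $N_m$ be the first $n$ at which it holds.

We use the notation

$$k=\lfloor m/2\rfloor+1,\quad L=\log k,\quad A_j=4^{-j}\binom{2j}{j},\quad a_K=\Big(\frac{K}{\beta vA_\beta}\Big)^{1/(2\beta)},\quad a=a_k,$$

$$H(y)=\frac1{A_\beta}\sum_{j=0}^{\beta-1}A_jy^{2\beta-2-2j},\qquad\psi(y)=\frac{H(y)}\pi\sqrt{(1-y^2)_+},\qquad\rho(x)=\frac ka\,\psi\Big(\frac xa\Big).$$

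The function $\psi$ is the Ullman probability density on $[-1,1]$ (Saff and Totik, 1997). For the standard normal, $a=2\sqrt k\sim\sqrt{2m}$ and $\psi$ is the semicircle density. Constants in $O(\cdot)$ never depend on $m$.

Let $\phi_j$ be the orthonormal polynomials of $p^*$, with recurrence $x\phi_j=b_{j+1}\phi_{j+1}+\alpha_j\phi_j+b_j\phi_{j-1}$. We need one asymptotic fact about them, which is contained in Deift et al. (1999, Theorem 2.1):

$$b_j=a_j/2+O(1),\qquad\alpha_j=O(1).\tag{3}$$

By (3) and Gershgorin's theorem, the zeros of $\phi_K$ satisfy $|x|\le a_K+O(1)$. Also,

$$\|g'\|\le C(k/a)\|g\|\qquad\text{if }\deg g\le k.\tag{4}$$

To see (4), integrate by parts to get $E\phi_j'\phi_i=EV'\phi_j\phi_i$ for $i<j\le k$. This vanishes for $j-i\ge2\beta$ and is $O(a^{2\beta-1})=O(k/a)$ otherwise. So differentiation is a banded matrix with entries $O(k/a)$.

Write $(\phi_{K-1},\phi_K)=R_K(\cos\theta_K,\sin\theta_K)$ with $R_K>0$ and $\theta_K$ continuous. The phase $\theta_K$ is strictly increasing by the Christoffel–Darboux formula. A *cell* is a closed bounded interval over which $\theta_k$ increases by exactly $\pi$.

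We recall a classical quadrature theorem (Akhiezer, 1965, Chapter 1). For real $z$, the polynomial $\phi_K-z\phi_{K-1}$ has $K$ simple real zeros, and they carry a positive rule that is exact up to degree $2K-2$. For $z=0$ this is the Gauss rule. Part (a) below is the classical Chebyshev–Markov–Stieltjes separation property.

**Proposition 1.** *(a) A distribution with moments $d_1,\dots,d_m$ gives positive mass to every cell.*

*(b) If $\theta_K(c+r)-\theta_K(c-r)<\pi$, then $r\|u\|\le\|(x-c)u\|$ for all polynomials $u$ of degree at most $K-2$.*

*Proof.* (a) The endpoints $x',x''$ of a cell are zeros of $\omega=\phi_k\cos\theta_k(x')-\phi_{k-1}\sin\theta_k(x')$. This polynomial is orthogonal to all polynomials of degree at most $k-2$. Hence $F=\omega^2/((x-x')(x-x''))$ has $EF=0$. It has degree at most $m$ and is nonnegative outside the cell.

A distribution with the given moments and no mass on the cell must therefore be carried by the other zeros of $\omega$. It then gives mean zero to $(\omega/(x-x'))^2$, whose mean is positive. This is a contradiction.

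(b) Some real $z$ is not a value of $\tan\theta_K$ on $[c-r,c+r]$. All nodes of the corresponding rule satisfy $|x-c|>r$. Apply the rule to $u^2$ and $(x-c)^2u^2$. □

Let $N_m^0$ be the first $n$ at which every cell contains a draw. By part (a), the function (1) has no minimizer for $n<N_m^0$, so $N_m\ge N_m^0$. We next show that a cell near $x$ has length close to $1/\rho(x)$.

**Proposition 2.** *For each $A>0$ there is a $C$ such that the following holds for all large $k$ and all $K\in[k,k+3k/L^2]$. Let $I\subset[-3a,3a]$ be an interval with midpoint $c$ and length $h\le Aa/k$. The increase of $\theta_K$ over $I$ is less than $\pi$ if $h\rho(c)\le1-CL^{-2}$, and more than $\pi$ if $h\rho(c)\ge1+CL^{-2}$.*

*Proof.* We first derive a form of the known differential relations for $\phi_K$ (see Chen and Ismail, 1997). Fix $x$, and write $\theta=\theta_K(x)$, $R=R_K(x)$ and $\mathcal K(t)=\sum_{j<K}\phi_j(x)\phi_j(t)$. The Christoffel–Darboux formula gives

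$$(x-t)\mathcal K(t)=b_KR\,\{\sin\theta\,\phi_{K-1}(t)-\cos\theta\,\phi_K(t)\},\qquad E\mathcal K^2=b_KR^2\theta_K'(x).$$

Put $F(t)=(x-t)\mathcal K(t)^2$. Then $EF=b_KR^2\sin\theta\cos\theta$. Since $(x-t)\mathcal K$ is orthogonal to $\mathcal K'$, integration by parts gives $EV'F=EF'=-E\mathcal K^2$. Computing $E(V'(x)-V')F$ in two ways, we obtain

$$\theta_K'(x)=b_K\int\frac{V'(x)-V'(t)}{x-t}\{\sin\theta\,\phi_{K-1}(t)-\cos\theta\,\phi_K(t)\}^2p^*(t)\,dt-\tfrac12V'(x)\sin2\theta.\tag{5}$$

Let $\langle\cdot\rangle$ denote the mean over a variable $Y$ with the arcsine law on $[-1,1]$, so that $\langle Y^{2j}\rangle=A_j$. For fixed $l$, the recurrence and (3) show that the integrals of $(t/a_K)^lp^*$ against $\phi_{K-1}^2$, $\phi_K^2$ and $\phi_{K-1}\phi_K$ equal $\langle Y^l\rangle$, $\langle Y^l\rangle$ and $\langle Y^{l+1}\rangle$, up to $O(1/a)$.

For $\Delta=(y^{2\beta-1}-Y^{2\beta-1})/(y-Y)$ we have

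$$\langle\Delta\rangle=A_\beta H(y),\qquad\langle Y\Delta\rangle+y^{2\beta-1}=y\langle\Delta\rangle.$$

Substitute these in (5), and use $\beta vA_\beta a_K^{2\beta-1}=K/a_K$ and $a_K=a(1+O(L^{-2}))$. With $y=c/a$ we get, uniformly for $x\in I$,

$$\theta_K'(x)=\frac ka\Big\{H(y)\big(1-y\sin2\theta_K(x)\big)+O(L^{-2})\Big\}.\tag{6}$$

Fix a small $\eta>0$, and suppose first that $|y|>1-\eta$. Choose $\vartheta$ with $0\le1-y\sin2\vartheta\le\eta$. For large $k$, (6) gives

$$\theta_K'\le C_0(k/a)\{\eta+\operatorname{dist}(\theta_K,\vartheta+\pi\mathbb Z)\},$$

with $C_0$ independent of $\eta$. An increase of $\pi$ then requires length at least $(a/(C_0k))\log(1/\eta)$. We fix $\eta$ so small that this exceeds $Aa/k$ and that $A\psi(y)<1$ for $|y|>1-\eta$. Both claims follow in this case.

If $|y|\le1-\eta$, put $\Phi(\theta)=\int_0^\theta\{H(y)(1-y\sin2t)\}^{-1}dt$. Then $\Phi(\theta+\pi)-\Phi(\theta)=1/\psi(y)$. By (6), $\Phi(\theta_K)$ increases by $(hk/a)(1+O(L^{-2}))$ over $I$. Comparing the two quantities completes the proof. □

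## 3. A HITTING-TIME THEOREM FOR EXISTENCE

We allow the following reference densities $q_m$.

**Assumption R.** *There are a fixed $\varepsilon\in(0,1)$, a fixed positive Lipschitz probability density $f$ on $[-1-\varepsilon,1+\varepsilon]$, and numbers $\kappa_m\in(0,1]$ such that $q_m(x)=\kappa_mf(x/a)/a$ on $W=[-(1+\varepsilon)a,(1+\varepsilon)a]$. Outside $W$, $q_m$ is arbitrary.*

This covers the uniform density on $[-M,M]$ for any sequence $M\ge(1+\varepsilon)a$. Put

$$\sigma=\max\frac\psi f\ge1,\qquad\tilde\psi=\max(\psi,f/2),\qquad\tilde\rho(x)=\frac ka\,\tilde\psi\Big(\frac xa\Big).$$

The function $\tilde\psi$ is positive and Lipschitz. The *size* of an interval $I\subset W$ is $s(I)=\int_I\tilde\rho$. It is comparable to $k/a$ times the length of $I$.

The draws cut $W$ into intervals, which we call *gaps*. A gap is *small* if its size is at most $L^{-2/3}$. For an interval $J\subset W$, define

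$$S(J)=\sum\{s(I)^2:\ I\text{ is a gap that meets }J\text{ and is not small}\}.$$

Adding draws cannot increase $S(J)$. Put $\delta=L^{-5/4}$.

**Proposition 3.** *Under Assumption R, the following holds for all large $m$. If $W$ contains more than $2k$ distinct draws, and $S(J)\le1-\delta$ for every $J$ of size at most $L^3$, then (2) holds.*

*Proof.* We show that $EF>0$ for every nonzero $F$ of degree at most $2k$ that is nonnegative at the draws in $W$.

*Step 1: extreme polynomials.* These polynomials form a pointed polyhedral cone, so it suffices to treat its extreme rays. An extreme $F$ vanishes at $2k$ of the draws and changes sign at each. No draw in $W$ lies where $F<0$. This gives Gale's (1963) evenness condition: up to a positive factor,

$$F(x)=w(x)\prod_i\{(x-c_i)^2-h_i^2/4\}.$$

Here $c_i$ and $h_i$ are the midpoints and lengths of at most $k$ distinct gaps $I_i$. Either $w=1$, or $w=(x-x_-)(x_+-x)/a^2$, where $x_-$ and $x_+$ are the extreme draws in $W$.

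Let $\ell$ be an odd integer within $1$ of $k/L^2$. Put $K=k+2\ell$, and let $\nu$ be the $K$-point Gauss rule. Its nodes lie in $W'=\{|x|\le(1+\varepsilon/2)a\}$. All gaps have size at most $1$, so $x_\pm$ are within $O(a/k)$ of the ends of $W$. Thus $w$ lies between two positive constants on $W'$.

If $t_i\ge0$ and at most one $t_i$ exceeds $1$, then $\prod(1-t_i)\ge1-\sum t_i$. The gaps are disjoint, so this applies to $t_i=h_i^2/(4(x-c_i)^2)$. With $g=\prod(x-c_i)$, we obtain

$$EF=\int F\,d\nu\ge B-\sum_iB_i,\qquad B=\int wg^2d\nu>0,\qquad B_i=\frac{h_i^2}4\int w\Big(\frac g{x-c_i}\Big)^2d\nu.\tag{7}$$

*Step 2: small gaps.* Laguerre's identity states that $\sum_i(g/(x-c_i))^2=g'^2-gg''$. By (4), the mean of this polynomial is $O(k^2/a^2)\|g\|^2$. A small gap has $h_i=O(L^{-2/3}a/k)$. Hence

$$\sum_{I_i\text{ small}}B_i=O(L^{-4/3})B.\tag{8}$$

*Step 3: localizing the other gaps.* By Jackson's theorem applied to $\sqrt w$, there is a polynomial $w_0$ of degree at most $\ell$ with $w=w_0^2(1+O(1/\ell))$ on $W'$. Put $G=gw_0$. In $B$ and $B_i$ we may replace $wg^2$ by $G^2$, at the cost of factors $1+O(L^{-2})$.

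Fix $c=c_i$. With $T_\ell$ the Chebyshev polynomial, put

$$\xi=\frac{x-c}{4a},\qquad\gamma(x)=\frac{T_\ell(\xi)}{\ell\xi},\qquad D=\frac{4a}\ell,\qquad\chi_c(x)=\min\Big\{1,\frac{D^2}{(x-c)^2}\Big\}.$$

Then $\gamma$ is a polynomial of degree $\ell-1$. On $W$ we can write $\xi=\sin t$, and $\gamma^2=(\sin\ell t/(\ell\sin t))^2$ is the normalized Fejér kernel. In particular,

$$0\le1-\gamma^2=\frac2{\ell^2}\sum_{j,j'=1}^{\ell}\sin^2((j-j')t)\le\ell^2\xi^2.$$

It follows that, on $W$,

$$\gamma^2\le\chi_c,\qquad\frac{1-\gamma^2}{(x-c)^2}\le\frac{\chi_c}{D^2}.\tag{9}$$

Define $r$ by $2r\tilde\rho(c)=1-CL^{-2}$, with $C$ from Proposition 2 for $A=4/\min f$. Since $\rho\le\tilde\rho$, Proposition 1(b) applies to $\gamma G/(x-c)$, which has degree at most $K-2$. Split $1=\gamma^2+(1-\gamma^2)$. Using (9) and the exactness of $\nu$, we get

$$\int\Big(\frac G{x-c}\Big)^2d\nu\le\frac1{r^2}\int G^2\gamma^2d\nu+\int G^2\frac{1-\gamma^2}{(x-c)^2}d\nu\le\Big(\frac1{r^2}+\frac1{D^2}\Big)\int G^2\chi_c\,d\nu.$$

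Now $r/D=O(L^{-2})$ and $h_i\tilde\rho(c_i)=s(I_i)(1+O(1/k))$. Therefore

$$\sum_{I_i\text{ not small}}B_i\le(1+O(L^{-2}))\,B\,\sup_{x\in W}\sum_{I_i\text{ not small}}s(I_i)^2\chi_{c_i}(x).\tag{10}$$

*Step 4: summation.* Given $x$, tile $W$ by intervals of size $L^3$, truncated at the ends of $W$, with one tile extending size $L^3/2$ on each side of $x$. Gaps with midpoints in this tile contribute at most $1-\delta$ to the last sum in (10). In a tile $j$ steps away, $|x-c_i|$ is at least a constant times $jL^3a/k$, whereas $D=O(L^2a/k)$. That tile contributes $O(j^{-2}L^{-2})$.

The supremum is thus at most $1-\delta+O(L^{-2})$. By (7), (8) and (10),

$$EF\ge\{L^{-5/4}-O(L^{-4/3})\}B>0.\qquad\square$$

At the critical sample size, the largest gap fluctuates on the scale $1/L$. The margin $\delta$ is of smaller order, and this is what makes an exact result possible. Define

$$\Lambda_m(n)=\int_{-a}^anq_m(x)\exp\{-nq_m(x)/\rho(x)\}\,dx.$$

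**Theorem 4.** *Let $p^*=e^{-V}$ be fixed as in Section 2, let Assumption R hold, and let $m\to\infty$.*

*(a) $\Pr(N_m=N_m^0)\to1$.*

*(b) If $\kappa_mn/m\to\infty$ and $\Lambda_m(n)\to\Lambda\in(0,\infty)$, then $\Pr(N_m\le n)\to e^{-\Lambda}$.*

*(c) $\kappa_mN_m/(m\log m)\xrightarrow{p}\sigma/2$.*

*Proof.* Let the draws arrive at the times of an independent Poisson process of rate one. Let $T$ and $T^0\le T$ be the arrival times of draws $N_m$ and $N_m^0$. Fix $\Lambda\in(0,\infty)$. Call a sequence $\tau=\tau_m$ *critical* if $\kappa_m\tau/m\to\infty$ and $\Lambda_m(\tau)\to\Lambda$.

*Step 1: the critical intensity.* Use size as the coordinate $u$ on $W$. Then $W$ becomes an interval of length of order $k$. The draws present at time $\tau$ form a Poisson process on it, with intensity $\mu(u)=\tau q_m/\tilde\rho$. The minimum of $\mu$ is $\mu_0=\kappa_m\tau/(\sigma k)$. Its maximum is $2\sigma\mu_0$, and its Lipschitz constant is $O(\mu_0/k)$.

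For large $\mu_0$ and a constant $c_0>0$,

$$c_0ke^{-\mu_0}\le\Lambda_m(\tau)\le\sigma k\mu_0e^{-\mu_0}.$$

The lower bound comes from a neighborhood of size $k/\mu_0$ of a minimizer of $\mu$, on which $\tilde\rho=\rho$. Hence critical sequences exist, and each satisfies

$$\mu_0\sim L,\qquad ke^{-\mu_0}=O(1).\tag{11}$$

Fix a critical $\tau$. On the *outer set* $\{\tilde\rho\ne\rho\}$, which includes the ends of $W$, we have $\mu\ge2\mu_0$. This set contributes $o(1)$ to $\Lambda_m(\tau)$ and to $\int\mu e^{-\mu}du$. So $\int\mu e^{-\mu}du\to\Lambda$.

*Step 2: the gaps at time $\tau$.* Divide $W$ into blocks of size between $\sqrt k$ and $2\sqrt k$, and put $\zeta=L^{-3/4}$. With probability tending to one, $W$ contains more than $2k$ draws and the following hold.

1. No gap has size above $2$. No gap of size above $0.9$ comes within distance $2$ of the outer set or of a block endpoint.
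2. No gap has size in $[1-\delta,1+\delta]$.
3. For each $J$ of size at most $L^3$, the gaps counted in $S(J)$ satisfy $\sum(s(I)-\zeta)\le1$.

For the first property, shrink an offending gap to an empty interval of length $1.8$ or $0.7$ with endpoints in $\mathbb Z/10$. A union bound gives probability $O(ke^{-1.8\mu_0}+ke^{-1.4\mu_0}+\sqrt k\,e^{-0.7\mu_0})$, which tends to zero by (11).

For the second, we may ignore gaps near the ends of $W$. By the Mecke formula, the expected number of other offending gaps is $O(L\delta)\int\mu e^{-\mu}du=O(L^{-1/4})$.

For the third, suppose that $j$ gaps, each of size at most $2$, violate it. Shrink them to intervals with endpoints in $(\zeta/4)\mathbb Z$. We get $j$ disjoint empty intervals of total size above $1+j\zeta/2$, all inside an interval of size $L^3+4$. For large $k$ there are at most $kL^{5j}$ such configurations. The probability is therefore at most

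$$ke^{-\mu_0}\sum_{j\ge1}\big(L^5e^{-\mu_0\zeta/2}\big)^j\to0.$$

*Step 3: long gaps.* Call a gap at time $\tau$ *long* if its size exceeds $1$, and let $Z$ be the number of long gaps. For a block $b$, let $Z_b$ count the draws $u$ such that $[u,u+1]\subset b$ and $(u,u+1]$ is empty. Under the first two properties, $Z=\sum_bZ_b$.

The $Z_b$ are independent. Their means $z_b$ satisfy $\sum z_b\to\Lambda$ and $\max z_b\to0$. Two counted draws have disjoint empty intervals, so the Mecke formula bounds the mean of $Z_b(Z_b-1)$ by $z_b^2$. Hence $\Pr(Z_b=0)=1-z_b+O(z_b^2)$, and

$$\Pr(Z=0)\to e^{-\Lambda},\qquad Z=O_p(1).\tag{12}$$

Let $T'$ be the first time at which every long gap has received a new draw, with $T'=\tau$ if $Z=0$. Given the draws at time $\tau$, the first new draw in a long gap has density proportional to $\mu$. By (12), with probability tending to one, each of these draws splits its gap into two parts of size at least $L^{-2/3}$. We work on this event and the events of Step 2.

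*Step 4: existence at time $T'$.* Let $J$ have size at most $L^3$. Let $s_1,\dots,s_j$ be the sizes counted in $S(J)$ at time $\tau$. If $j=0$, then $S(J)=0$.

Suppose $j\ge2$, and put $t_i=s_i-\zeta$. Then $t_i\ge L^{-2/3}-\zeta\ge\zeta$ and $\sum t_i\le1$. So

$$S(J)\le\sum t_i(t_i+3\zeta)\le\max t_i+3\zeta\le1-L^{-2/3}+4\zeta\le1-\delta.$$

Suppose $j=1$. If the gap is not long, then $S(J)\le(1-\delta)^2$. If it is long, its size is at most $1+\zeta$. After it has been split, $S(J)\le(1+\zeta)^2-L^{-2/3}\le1-\delta$.

Since $S(J)$ never increases, Proposition 3 applies at time $T'$. Thus $T\le T'$.

*Step 5: conclusion.* Each long gap avoids the outer set and has size in $(1+\delta,2]$. By Proposition 2, its interior contains a cell. So $Z\ge1$ implies $T^0\ge T'$, and hence $T^0=T=T'>\tau$. If $Z=0$, then $T\le\tau$. By (12),

$$\Pr(T\le\tau)\to e^{-\Lambda},\qquad\limsup\Pr(T\ne T^0)\le e^{-\Lambda}.$$

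Since $\Lambda$ is arbitrary, (a) follows.

If $n$ is critical, so are $n(1\pm m^{-1/3})$, because this changes $\mu$ by $o(1)$ uniformly. The $n$th draw arrives between these two times with probability tending to one. This gives (b). Part (c) follows from (b) and (11) by taking $\Lambda$ large and small. □

Existence is the only obstacle to consistency in this regime. The density $p^*$ is determined by its moments and has a continuous distribution function. So any distribution functions matching its first $m$ moments converge uniformly to that of $p^*$ as $m\to\infty$. The uniform convergence in Kim and Lee's Theorem 4 thus extends to growing $m$ exactly when the estimator exists with probability tending to one.

## 4. THE CHOICE OF THE REFERENCE DENSITY

We first treat uniform draws. Put $\psi^*=\max\psi$, and

$$C_1=\sqrt{2/\pi},\qquad C_\beta=\frac{2\beta\sqrt{2/\pi}}{(2\beta-1)^{3/2}}\quad(\beta\ge2).$$

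**Theorem 5.** *Let $p^*=e^{-V}$ and $\varepsilon\in(0,1)$ be fixed, and let the draws be uniform on $[-M,M]$, with $M=M_m$. If $M\le(1-\varepsilon)a$ and $m$ is large, then (1) has no minimizer for any $n$. If $M\ge(1+\varepsilon)a$, then for every real $t$, as $m\to\infty$,*

$$\Pr\Big\{N_m\le\frac{\psi^*Mm}a\big(\log m+\tfrac12\log\log m+t\big)\Big\}\to\exp(-C_\beta e^{-t}).$$

*Proof.* In the first case, Proposition 2 gives a cell near $(1-\varepsilon/2)a$ that lies outside $[-M,M]$. Proposition 1(a) then applies.

In the second case, put $\mu_0=na/(2Mk\psi^*)$. Then

$$\Lambda_m(n)=k\mu_0\psi^*\int_{-1}^1\exp\{-\mu_0\psi^*/\psi(y)\}\,dy.$$

The relation $(2j+2)A_{j+1}=(2j+1)A_j$ gives

$$y\psi'(y)=(2\beta-1)\psi(y)-\frac{2\beta}{\pi\sqrt{1-y^2}}.$$

This equation and its derivative show that at any critical point $y_0\ne0$ in $(-1,1)$,

$$\psi(y_0)=\frac{2\beta}{\pi(2\beta-1)\sqrt{1-y_0^2}},\qquad-\frac{\psi''(y_0)}{\psi(y_0)}=\frac{2\beta-1}{1-y_0^2}.\tag{13}$$

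Every such point is therefore a strict local maximum. For $\beta\ge2$, the origin is a strict local minimum because $A_{\beta-2}>A_{\beta-1}/2$. So $\psi$ has exactly two maxima, $\pm y_0$. For $\beta=1$, the only maximum is $y_0=0$, and (13) still holds.

In Laplace's method the factors involving $y_0$ cancel, and we get

$$\Lambda_m(n)\sim C_\beta\,m\sqrt{\mu_0}\,e^{-\mu_0}.$$

At the stated sample size, $\mu_0=\log m+\frac12\log\log m+t+o(1)$. Apply Theorem 4(b). □

For the standard normal, $\psi^*=2/\pi$, and we obtain the formula in the introduction. The restriction on $M$ already matters for moderate $m$. Kim and Lee suggest four standard deviations as a possible value of $M$. The Hermite polynomial $He_8$ has a zero $x_0>4$, since $He_8(4)=-2007$. The polynomial $He_8^2/(x_0^2-x^2)$ has degree $14$ and mean zero, and it is nonnegative on $[-4,4]$. With $M=4$ and $m\ge14$, condition (2) therefore fails for every $n$.

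We now bound what any other reference can achieve. The lower bound is the usual coupon collector argument, applied to cells.

**Theorem 6.** *Let $p^*=e^{-V}$ be fixed.*

*(a) Let $k\ge3$, and let the draws be i.i.d. from any distribution, which may depend on $m$ and $p^*$. If $n\le(k-2)(\log(k-1)-t)$, the probability that they carry a distribution with moments $d_1,\dots,d_m$ is at most $e^{-t}$.*

*(b) For each $\eta>0$ there are reference densities with $\Pr\{N_m\le(\frac12+\eta)m\log m\}\to1$.*

*Proof.* (a) The zero sets of $\phi_k-z\phi_{k-1}$ are disjoint for different $z$. Choose $z$ so that no zero is an atom of the reference. The zeros bound $k-1$ cells, whose probabilities $Q_i$ sum to at most one. By convexity, the number of empty cells has mean

$$\sum_i(1-Q_i)^n\ge(k-1)\Big(1-\frac1{k-1}\Big)^n\ge e^t.$$

Its variance is at most its mean, since $(1-Q_i-Q_j)^n\le(1-Q_i)^n(1-Q_j)^n$. Apply Chebyshev's inequality and Proposition 1(a).

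(b) Take $\kappa_m=1$ and $f$ proportional to $\max(\psi,\eta/4)$. Then $\sigma\le1+\eta$, and Theorem 4(c) applies. □

By Theorem 5, the infimum of the leading constant in $N_m/(m\log m)$ over uniform references is $\psi^*$, approached as $M/a\downarrow1$. The same lower bound holds when $M/a\to1$: the argument for Theorem 6(a), applied to order $k$ consecutive cells near a maximum of $\psi$, gives $N_m\ge(\psi^*-o_p(1))m\log m$. By Theorem 6, the infimum over all references is $\frac12$.

The largest possible asymptotic saving is therefore the factor $2\psi^*$. It equals $4/\pi\approx1.27$ for normal moments, and $8\sqrt2/(3\pi)\approx1.20$ for every quartic $V$.

## 5. CONCLUSION

For many power moments of a fixed density $e^{-V}$, with $V$ a polynomial and a reference satisfying Assumption R, the simulated maxent estimator fails for asymptotically one reason: some cell is empty. This determines the limit law of the required number of draws. With a well chosen $M$, the uniform reference of Kim and Lee is within an explicit constant factor of the best i.i.d. scheme.

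The limit theorems come with no useful error bound for small $m$. They do not cover $M/a\to1$, targets that change with $m$, or several variables.
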